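\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hidden Convexity and a Sharp Complexity Threshold for Joint Chance-Constrained Automated Generation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Automatic Generation Control (AGC) absorbs the fluctuations of renewable generation. Its set-points and participation factors can be chosen by a joint chance-constrained Direct Current Optimal Power Flow (DC-OPF) problem, which is nonconvex at every risk level $\eta$ and is usually approximated with many scenarios. We ask whether scenario reduction can be made both exact and tractable. Suppose that the imbalance is a scalar Gaussian process, participation factors may have either sign, and ramp limits do not bind. We show that the problem is then equivalent to a convex program with two movable scenarios, for every grid, horizon and temporal covariance, whenever $\eta\le 0.1$. For one period we determine the exact boundary of tractability. The problem is solvable in polynomial time if $\eta\le\operatorname{erfc}(1)=0.1572\ldots$ and is NP-hard at every larger risk level below $1/2$. A single finite ramp limit, or nonnegativity of the participation factors, makes it NP-hard at every risk level. The hard instances are DC networks driven by one standard normal variable.
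\end{abstract}

\section{Introduction}\label{sec:intro}
Wind and solar generation make the net load of a power grid uncertain. AGC compensates by dividing the total imbalance among the generators according to their participation factors. The operator wants the cheapest set-points and factors for which all technical limits hold simultaneously with probability at least $1-\eta$. This is the Joint Chance-Constrained (JCC) DC-OPF problem.

Under Gaussian uncertainty, exact convex formulations are known when each limit has its own chance constraint \cite{bienstock}, and when the two limits of one line share a constraint \cite{lubin}. A constraint covering the whole grid is treated by Scenario Approximation (SA) \cite{calafiore} or by local optimization of a smoothed sample quantile \cite{pena}. Lukashevich, Bulkin and Maximov \cite{source} study a multi-period model driven by a scalar imbalance, and shrink its SA by discarding central samples a priori. We ask how far reduction can go in their model. \emph{Can the scenarios be replaced, with no loss, by a small convex program? If not, where does tractability end?}

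Three lines of work come close to this question. The first describes a scalar imbalance by an interval. Fixed symmetric intervals are used for reserves in \cite{dvorkin}, and the interval becomes a decision variable in \cite{zhang,ma}. The latter papers linearize the constraints by rescaling the interval. However, the output at zero imbalance, which determines the cost here, is not linear in their variables. The second line proves convexity of chance constraints at high confidence, for independent components \cite{henrion} or with dimension-dependent thresholds \cite{ackooij}. Our feasible set has no such property, since it can be nonconvex for every $\eta$ (Section~\ref{sec:examples}). The third proves NP-hardness, for example for multivariate discrete distributions \cite{luedtke} or for high-dimensional elliptical noise with $\eta>1/2$ \cite[Prop.~12]{jiang}. These reductions do not apply to one Gaussian variable. To our knowledge, neither an exact convex formulation nor a hardness result was known for the model of \cite{source}.

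We make three contributions. First, when ramp limits do not bind, we reformulate the problem exactly with linear constraints and one scalar inequality $w\ge q(\lambda)$. The function $q$ does not depend on the grid. Second, we prove that $q$ is convex for every horizon and covariance if $\eta\le0.1$, a range containing all risk levels tested in \cite{source}. For one period, $q$ is convex exactly when
\begin{equation}\label{eq:etastar}
\eta\le\eta^*:=2\bigl(1-\Phi(\sqrt2)\bigr)=\operatorname{erfc}(1)=0.1572\ldots
\end{equation}
Third, we show that $\eta^*$ separates polynomial solvability from NP-hardness, so no other efficient method can pass it unless $\mathrm P=\mathrm{NP}$. In the same sense, ramp limits and sign constraints cannot be added. Table~\ref{tab:results} collects the results.

\begin{table}[t]
\centering
\caption{Results for JCC DC-OPF with AGC, $0<\eta<1/2$.}
\label{tab:results}
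\begin{tabular}{lll}
\toprule
Model & Risk level & Result\\
\midrule
Fast units, any $T$ and $\Sigma$ & $\eta\le0.1$ & exact convex program\\
Fast units, $T=1$ & $\eta\le\eta^*$ & polynomial time\\
Fast units, $T=1$ & $\eta>\eta^*$ & NP-hard\\
One ramp limit, $T=1$ & every $\eta$ & NP-hard\\
Fast units, $\alpha\ge0$, $T=1$ & every $\eta$ & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} describes the grid and the uncertainty, and Section~\ref{sec:control} states the control problem. Section~\ref{sec:convex} gives the exact reduction and proves its convexity. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:examples} works through two small systems, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Setup}\label{sec:setup}
\subsection{DC Optimal Power Flow}
In a DC grid, the flow on a line equals its susceptance times the difference of the phase angles at its ends. Power is conserved at every bus, and flows and generator outputs have finite limits. The total net load is $D+s$, where $D$ is the forecast and the imbalance $s$ is shared among the buses in fixed proportions.

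A generation vector $p\in\R^{n_g}$ therefore determines $s=\one^\top p-D$ and all flows. The vectors that respect every limit form a bounded polyhedron
\[
P=\{p\in\R^{n_g}: Wp\le b\},
\]
which we assume to be nonempty. The generation cost $c$ is convex.

\subsection{Source of Uncertainty and AGC}
As in \cite{source}, the increments of the imbalance over $T$ periods form a vector $\xi=(\xi^1,\dots,\xi^T)\sim\mathcal N(0,\Sigma)$, and AGC sets $p^t=p^{t-1}+\alpha\xi^t$. The participation factors $\alpha\in\R^{n_g}$ may have either sign, as in \cite{source,pena}. We assume $\Sigma\succ0$. With $S^0=0$ and $S^t=\xi^1+\dots+\xi^t$, we have $p^t=p^0+\alpha S^t$. Define
\begin{gather*}
M^+=\max_{0\le t\le T}S^t,\qquad M^-=\max_{0\le t\le T}(-S^t),\\
F(u,l)=\Prb(M^+\le u,\ M^-\le l).
\end{gather*}

Thus $F(u,l)$ is the integral of the density of $S=(S^1,\dots,S^T)$ over the cube $[-l,u]^T$. On $(0,\infty)^2$ it is smooth and symmetric, with partial derivatives $F_u,F_l>0$. Since $F$ is a joint distribution function, $F_{ul}\ge0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$.

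\section{Chance-Constrained Multi-Stage Control}\label{sec:control}
This section states the optimization problem and records the two scenarios that decide the feasibility of a given policy.

\subsection{Chance-Constrained Optimization}
A \emph{policy} is a pair $(p^0,\alpha)$ satisfying the balance equations $\one^\top p^0=D$ and $\one^\top\alpha=1$. For $\eta\in(0,1/2)$, we minimize over policies:
\begin{align}
&\min_{p^0,\alpha}\ c(p^0)\qquad\text{s.t.:}\label{eq:jcc}\\
&\Prb\begin{pmatrix}p^t\in P,\quad 0\le t\le T,\\
|p^t_k-p^{t-1}_k|\le R_k,\quad 1\le t\le T,\ \forall k\end{pmatrix}\ge1-\eta.\nonumber
\end{align}
The \emph{risk} of a policy is one minus this probability. The objective is that of the scenario program in \cite{source}. For linear $c$, it equals the expected cost per period. Our positive results use the following assumption.

\begin{assumption}[Fast units]\label{as:fast}
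For every generator $k$, $R_k\ge\max_{p\in P}p_k-\min_{p\in P}p_k$. The value $R_k=\infty$ is allowed.
\end{assumption}

Under this assumption, the constraints $p^t\in P$ imply the ramp constraints. Since the optimum of \eqref{eq:jcc} is generally irrational, we measure complexity through a tolerance.

\begin{definition}\label{def:solve}
A \emph{$\delta$-solution} of a feasible instance with optimal value $c^*$ is a policy with risk at most $\eta+\delta$ and cost at most $c^*+\delta$. A class of instances with rational data and linear cost is \emph{solvable in polynomial time} if a $\delta$-solution of each feasible instance can be computed in time polynomial in its bit size and $\log(1/\delta)$.
\end{definition}

\subsection{Two Scenarios per Policy}
\begin{lemma}\label{lem:two}
Under Assumption~\ref{as:fast}, a policy is feasible for \eqref{eq:jcc} if and only if there are $u,l>0$ with
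\begin{equation}\label{eq:two}
p^0+u\alpha\in P,\quad p^0-l\alpha\in P,\quad F(u,l)\ge1-\eta.
\end{equation}
\end{lemma}
\begin{proof}
Sufficiency follows from the convexity of $P$. For a feasible policy, $\{s:p^0+s\alpha\in P\}$ contains $0$ and is a compact interval $[-l,u]$, because $\alpha\ne0$. The probability in \eqref{eq:jcc} equals $F(u,l)$. It would be at most $1/2$ if $u=0$ or $l=0$.
\end{proof}

An SA fixes $u$ and $l$ in advance, as the extremes of its sample. An exact method must optimize them, and then \eqref{eq:two} is bilinear.

\section{Exact A-Priori Reduction}\label{sec:convex}
We first remove the bilinear terms. We then determine when the one remaining nonlinear constraint is convex, and derive the computational guarantees.

\subsection{Movable Scenarios}
Give the scenarios $u$ and $-l$ the weights $\lambda$ and $1-\lambda$ that make their mean zero, and put $w=\lambda u=(1-\lambda)l$. The new variables will be the weighted outputs in the two scenarios.

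\begin{definition}
For $\lambda\in[0,1]$, let $q(\lambda)$ be the $(1-\eta)$-quantile of $\max\{\lambda M^+,(1-\lambda)M^-\}$.
\end{definition}

The distribution function of this maximum is at most $1/2$ at zero. On $(0,\infty)$ it is continuous, strictly increasing, and continuous in $\lambda$. Hence $q$ is positive and continuous. For $0<\lambda<1$ and $w>0$,
\begin{equation}\label{eq:epi}
w\ge q(\lambda)\iff F\Bigl(\frac w\lambda,\frac w{1-\lambda}\Bigr)\ge1-\eta.
\end{equation}

\begin{theorem}\label{th:lift}
Under Assumption~\ref{as:fast}, Problem~\eqref{eq:jcc} is equivalent to
\begin{equation}\label{eq:lift}
\begin{aligned}
&\min_{y^+,y^-,\lambda,w}\ c(y^++y^-)\qquad\text{s.t.:}\\
&Wy^+\le\lambda b,\quad \one^\top y^+=\lambda D+w,\\
&Wy^-\le(1-\lambda)b,\quad \one^\top y^-=(1-\lambda)D-w,\\
&0\le\lambda\le1,\quad w\ge q(\lambda).
\end{aligned}
\end{equation}
More precisely, the feasible policies are exactly the pairs
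\begin{equation}\label{eq:recover}
p^0=y^++y^-,\qquad \alpha=\frac{(1-\lambda)y^+-\lambda y^-}{w}
\end{equation}
obtained from feasible points of \eqref{eq:lift}.
\end{theorem}
\begin{proof}
Given \eqref{eq:two}, set $\lambda=l/(u+l)$, $w=\lambda u$, $y^+=\lambda(p^0+u\alpha)$ and $y^-=(1-\lambda)(p^0-l\alpha)$. By \eqref{eq:epi}, this point is feasible for \eqref{eq:lift}, and it satisfies \eqref{eq:recover}.

Conversely, take a feasible point of \eqref{eq:lift}, so that $w>0$. If $\lambda=0$, then $Wy^+\le0$. Boundedness of $P$ gives $y^+=0$ and hence $w=0$, a contradiction. The case $\lambda=1$ is excluded in the same way. The pair \eqref{eq:recover} satisfies both balance equations. For $u=w/\lambda$ and $l=w/(1-\lambda)$,
\[
p^0+u\alpha=\frac{y^+}{\lambda}\in P,\qquad p^0-l\alpha=\frac{y^-}{1-\lambda}\in P.
\]
Now apply \eqref{eq:epi} and Lemma~\ref{lem:two}.
\end{proof}

All information about the uncertainty is contained in $q$, which can be tabulated before the grid is known.

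\subsection{Convexity of the Reduced Problem}
We start with a curvature criterion. Put
\[
A_+=-\frac{F_{uu}}{F_u^2},\qquad A_-=-\frac{F_{ll}}{F_l^2},\qquad C=\frac{F_{ul}}{F_uF_l}\ge0.
\]

\begin{lemma}\label{lem:curv}
The function $q$ is convex if and only if the set $\mathcal K=\{(1/u,1/l):F(u,l)\ge1-\eta\}$ is convex. This holds if and only if, at every point with $F(u,l)=1-\eta$,
\begin{equation}\label{eq:curv}
A_++A_-+2C\ge\frac2{uF_u}+\frac2{lF_l}.
\end{equation}
\end{lemma}
\begin{proof}
The map $(\lambda,w)\mapsto(\lambda/w,(1-\lambda)/w)$ is a projective bijection from $(0,1)\times(0,\infty)$ to $(0,\infty)^2$. It and its inverse preserve segments. By \eqref{eq:epi}, it sends the epigraph of $q$ over $(0,1)$ to $\mathcal K$. This and the continuity of $q$ prove the first claim.

The equation $F(u,l)=1-\eta$ has a solution $l=\ell(u)$ exactly when $u>q(1)$, and $\ell$ is smooth. The set $\mathcal K$ is the part of the open quadrant on or below the curve $(1/u,1/\ell(u))$, whose slope is $-u^2F_u/(l^2F_l)$. So $\mathcal K$ is convex exactly when $\log(u^2F_u)-\log(l^2F_l)$ is nonincreasing in $u$ along the curve. Its derivative along the tangent field $F_u^{-1}\partial_u-F_l^{-1}\partial_l$ is the right side of \eqref{eq:curv} minus the left side.
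\end{proof}

Log-concavity of $F$ shows only that the left side of \eqref{eq:curv} is nonnegative. The next lemma supplies additional curvature, uniformly in $T$. Its proof uses the $L^2$ method based on Bochner's identity, as in \cite{cfm,kolesnikov,hosle}. The Gaussian estimates obtained that way in \cite{hosle} depend on the dimension. We avoid this by moving one barrier at a time, so that the perturbation has a sign.

\begin{lemma}\label{lem:wall}
If $\operatorname{Var}S^t\le1$ for all $t$, then for all $u,l>0$,
\begin{equation}\label{eq:wall}
A_+\ge\frac3{2F_u}-\frac{16}{7F},\qquad A_-\ge\frac3{2F_l}-\frac{16}{7F}.
\end{equation}
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first bound. Fix $l$, and let primes denote derivatives in $u$.

\emph{Step 1: smoothing.} For $1\le t\le T$, write $S^t=v_t^\top x$, where $x$ is standard Gaussian in $\R^T$ and $|v_t|\le1$. For $\beta>0$, define
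\begin{gather*}
U(x)=\tfrac12|x|^2+\sum_t\bigl(e^{\beta(v_t^\top x-u)}+e^{-\beta(v_t^\top x+l)}\bigr),\\
F_\beta(u)=(2\pi)^{-T/2}\int e^{-U(x)}\,dx.
\end{gather*}
In this proof, $\E$ refers to the probability density proportional to $e^{-U}$. Put $g_t=\beta e^{\beta(v_t^\top x-u)}$, $g=\sum_tg_t$ and $m=(\log F_\beta)'$. Differentiation gives
\begin{gather*}
m=\E g,\qquad -m'=\beta\,\E g-\operatorname{Var}g,\\
\nabla g=\beta\sum_tg_tv_t,\qquad \nabla^2U\succeq I+\beta\sum_tg_tv_tv_t^\top.
\end{gather*}

\emph{Step 2: an energy bound.} Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $f\in C_c^\infty(\R^T)$, write $X=\nabla f$ and let $H$ be the Frobenius norm of $\nabla^2f$. Integration by parts gives $\E[h\,\mathcal Lf]=-\E[\nabla h\cdot X]$ for locally Lipschitz $h$, as well as Bochner's identity
\[
\E(\mathcal Lf)^2=\E[H^2+X^\top\nabla^2U\,X].
\]
Set $\zeta=\mathcal Lf+g-m$ and $e_t=1-v_t^\top X$. Then $\E\zeta=0$ and
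\[
\E\zeta^2=\E(\mathcal Lf)^2-2\E[\nabla g\cdot X]+\operatorname{Var}g.
\]
Adding $-m'$ and completing the square yields
\begin{equation}\label{eq:energy}
-m'+\E\zeta^2\ge\E\Bigl[H^2+|X|^2+\beta\sum_tg_te_t^2\Bigr].
\end{equation}

\emph{Step 3: bounding $m$ by the energy.} We have $1\le|X|+e_t$ and $\frac32e_t\le\beta e_t^2+\frac9{16\beta}$. Multiply by $g_t\ge0$, sum over $t$, and take expectations. With $\nu=\frac32-\frac9{16\beta}$, this gives
\begin{equation}\label{eq:trace}
\nu m\le\tfrac32\E[g|X|]+\beta\,\E\sum_tg_te_t^2.
\end{equation}
Since $g=m+\zeta-\mathcal Lf$ and $|\nabla|X||\le H$ almost everywhere, integration by parts gives
\[
\E[g|X|]\le\E\bigl[|X|(H+m+\zeta)\bigr].
\]
Pointwise,
\begin{align*}
\tfrac32|X|(H+m+\zeta)&\le|X|^2+\tfrac9{16}(H+m+\zeta)^2\\
&\le|X|^2+H^2+\tfrac97(m+\zeta)^2.
\end{align*}
Substituting into \eqref{eq:trace} and using \eqref{eq:energy}, we obtain
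\begin{equation}\label{eq:riccati}
\nu m\le-m'+\tfrac97m^2+\tfrac{16}7\E\zeta^2.
\end{equation}

The last term can be made arbitrarily small, because the functions $\mathcal Lf$ are dense among the square-integrable functions of mean zero \cite{cfm}. To recall why, let $h$ be orthogonal to all of them. By elliptic regularity, $h$ is smooth and $\mathcal Lh=0$. For cutoff functions $\vartheta$ equal to $1$ on growing balls, with $\|\nabla\vartheta\|_\infty\to0$, we get $\E|\nabla(\vartheta h)|^2=\E[h^2|\nabla\vartheta|^2]\to0$. Hence $h$ is constant.

\emph{Step 4: the limit.} Without its last term, \eqref{eq:riccati} says that $G_\beta=F_\beta^{-9/7}$ satisfies $G_\beta''+\nu G_\beta'\ge0$. As $\beta\to\infty$, dominated convergence gives $F_\beta\to F(\cdot,l)$. The convergence is locally uniform on $(0,\infty)$, since the functions are monotone and the limit is continuous. Thus $G=F^{-9/7}$ satisfies $G''+\frac32G'\ge0$ in distributions, and pointwise by smoothness. This reads $-F_{uu}\ge\frac32F_u-\frac{16}7F_u^2/F$, which is \eqref{eq:wall}.
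\end{proof}

We also use Ehrhard's inequality \cite{ehrhard}. For a nondegenerate Gaussian vector $S$, the quantity $\Phi^{-1}(\Prb(S\in K))$ is concave under Minkowski combinations of convex bodies $K$. Applied to the cubes $[-l,u]^T$, it shows that $\Psi=\Phi^{-1}\circ F$ is concave.

\begin{theorem}\label{th:convex}
(i) For $T=1$, the function $q$ is convex if and only if $\eta\le\eta^*$.
(ii) For every $T$ and $\Sigma$, it is convex if $\eta\le0.1$.

In these cases \eqref{eq:lift} is a convex program. In particular, under Assumption~\ref{as:fast} the feasible set-points $p^0$ form a convex set.
\end{theorem}
\begin{proof}
Scaling $\xi$ scales $q$, so assume $\max_t\operatorname{Var}S^t=1$.

(i) Here $F=1-\bPhi(u)-\bPhi(l)$, and \eqref{eq:curv} becomes
\[
h(u)+h(l)\ge0,\qquad h(s)=\frac{s-2/s}{\varphi(s)}.
\]
If $\eta>\eta^*$, this fails at $u=l=\bPhi^{-1}(\eta/2)<\sqrt2$.

Let $\eta\le\eta^*$. Since $\eta^*<\bPhi(1)=0.1586\ldots$, both $u$ and $l$ exceed $1$. With $v=s^2$,
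\[
h'(s)/\varphi(s)=2\pi(v-1+2/v)e^v.
\]
This increases for $v\ge1$, as its derivative in $v$ is $2\pi(v+2/v-2/v^2)e^v$. Let $\kappa_0>0$ be its value at $v=2$. The minimum of $h+\kappa_0\bPhi$ on $[1,\infty)$ is then attained at $\sqrt2$ and equals $\kappa_0\eta^*/2$. Hence $h(u)+h(l)\ge\kappa_0(\eta^*-\eta)\ge0$.

(ii) Fix $(u,l)$ with $F(u,l)=1-\eta\ge0.9$. Some $S^t$ has variance one, so $\bPhi(u)+\bPhi(l)\le0.1$. Thus $(1/u,1/l)$ and $(1/l,1/u)$ lie in the one-period set $\mathcal K$ for risk level $0.1$. By part (i), so does their midpoint. Since $\bPhi(1.6)>0.05$, this implies
\begin{equation}\label{eq:f1}
1/u+1/l\le5/4.
\end{equation}

Concavity of $\Psi$ gives $\nabla^2F\preceq-\frac{\Psi}{\varphi(\Psi)}\nabla F\,\nabla F^\top$. Here $\Psi>1.28$ and $\varphi(\Psi)<0.18$, so $\Psi/\varphi(\Psi)>7$. Evaluating both quadratic forms at $(1/F_u,1/F_l)$ gives
\[
A_++A_-\ge28+2C\ge28.
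\]
Add the two bounds in \eqref{eq:wall} and use $\frac{32}{7F}<\frac{28}5\le\frac15(A_++A_-)$. This yields
\begin{equation}\label{eq:f2}
1/F_u+1/F_l\le\tfrac45(A_++A_-).
\end{equation}

Finally, $\Psi$ is symmetric and concave. Comparing its gradients at $(u,l)$ and $(l,u)$ gives $(u-l)(F_u-F_l)\le0$. Hence $(1/u-1/l)(1/F_u-1/F_l)\le0$, and
\[
\frac2{uF_u}+\frac2{lF_l}\le\Bigl(\frac1u+\frac1l\Bigr)\Bigl(\frac1{F_u}+\frac1{F_l}\Bigr)\le A_++A_-
\]
by \eqref{eq:f1} and \eqref{eq:f2}. Since $C\ge0$, this proves \eqref{eq:curv}.
\end{proof}

The number $\sqrt2$ is the point beyond which $s^2\varphi(s)$ decreases. Monotonicity of this kind underlies the results of \cite{henrion}. Applied to each tail separately, it would give part (i) only up to $\eta^*/2$.

\subsection{Solution Guarantees and Complexity}
By symmetry and the definition of $q$, we have $q(0)=q(1)$ and $q(\lambda)\ge\max\{\lambda,1-\lambda\}\,q(0)$. When $q$ is convex, this bounds its slopes at both endpoints, so
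\begin{equation}\label{eq:lip}
q\ge q(0)/2,\qquad |q(\lambda)-q(\lambda')|\le q(0)|\lambda-\lambda'|.
\end{equation}

\begin{corollary}\label{cor:lp}
Let Assumption~\ref{as:fast} hold and $\eta\le0.1$. In \eqref{eq:lift}, replace $q$ by its piecewise linear interpolant at $0,1/N,\dots,1$. The resulting program has linear constraints and produces only feasible policies. Its value is at most that of \eqref{eq:jcc} with $\xi$ replaced by $(1+1/N)\xi$.
\end{corollary}
\begin{proof}
The interpolant $\bar q$ is convex. By convexity of $q$ and \eqref{eq:lip}, $q\le\bar q\le q+q(0)/(2N)\le(1+1/N)q$. Apply Theorem~\ref{th:lift} to $\xi$ and to $(1+1/N)\xi$.
\end{proof}

This program contains two copies of the grid constraints, whatever the horizon and the accuracy. For one period, $q$ can be evaluated to high precision, which gives the following result.

\begin{theorem}\label{th:poly}
Fix a rational $\eta\in(0,\eta^*]$. For $T=1$ and $\xi\sim\mathcal N(0,1)$, Problem~\eqref{eq:jcc} under Assumption~\ref{as:fast} is solvable in polynomial time.
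\end{theorem}
\begin{proof}
Let $\delta\le1/2$, and note that $q(0)=\bPhi^{-1}(\eta)>1$. The value $q(\lambda)$ is the root $w$ of $\bPhi(w/\lambda)+\bPhi(w/(1-\lambda))=\eta$, with $\bPhi(\infty)=0$. The derivative of the left side in $w$ is at most $-\varphi(2w)$, so bisection computes the root in time polynomial in the number of digits.

Choose an integer $N\ge32q(0)/\delta$ with $N=O(1/\delta)$, and put $q_1(\lambda)=q(\lambda)-\delta/4+\delta\lambda^2/8$. The second differences of $q_1$ on the points $i/N$ are at least $\delta/(4N^2)$. Let $\tilde q$ interpolate rational approximations of $q_1(i/N)$ with error at most $\delta/(16N^2)$, computed on demand by a fixed procedure. Then $\tilde q$ is convex, and $|\tilde q-q_1|\le\delta/8$ by \eqref{eq:lip}. Therefore
\[
(1-\delta)q\le q-\delta/2\le\tilde q\le q.
\]

Replace $q$ by $\tilde q$ in \eqref{eq:lift}. The result is a bounded linear program whose inequalities have polynomial bit size. They can be separated in polynomial time, because only the piece of $\tilde q$ over the current $\lambda$ has to be tested. Such a program can be solved exactly in polynomial time \cite[Thm.~6.4.9]{gls}, and its value is at most $c^*$.

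By the proof of Theorem~\ref{th:lift}, the policy \eqref{eq:recover} respects all limits on $[-(1-\delta)l,(1-\delta)u]$, where $u=q(\lambda)/\lambda$ and $l=q(\lambda)/(1-\lambda)$. Since $s\varphi(s)<1/4$, its risk is at most $\eta+\frac12\log\frac1{1-\delta}\le\eta+\delta$.
\end{proof}

\section{Limits of Exact Reduction}\label{sec:hard}
Above $\eta^*$, the function $q$ is strictly concave near $\lambda=1/2$. We use this curvature to encode an NP-complete problem in the choice of the two scenarios. The first lemma builds a polytope for this purpose, and the second turns any polytope into a grid.

\subsection{Two Constructions}
The NP-complete problem \textsc{Partition} \cite{garey} takes positive integers $a_1,\dots,a_n$ with sum $a$. It asks whether $\sum_ja_jx_j=a/2$ for some $x\in\{0,1\}^n$. The next lemma is a variant of the constructions by which Pardalos and Vavasis \cite{pardalos} and Matsui \cite{matsui} obtain hardness from a single direction of concavity.

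\begin{lemma}\label{lem:gadget}
From a \textsc{Partition} instance one can construct in polynomial time a nonempty polytope $Z$ and linear functions $r,\rho:Z\to[0,1]$ with the following property. If the answer is yes, then $\rho=r^2$ at some point of $Z$. If it is no, then $\rho\ge r^2+\Delta$ on $Z$, where $\Delta=16^{-n}/(2a)$.
\end{lemma}
\begin{proof}
Use variables $r_j,x_j,y_j\in[0,1]$ for $1\le j\le n$, and set $r_{n+1}=0$. Impose $\sum_ja_jx_j=a/2$ and
\[
r_j=(3x_j+r_{j+1})/4,\qquad y_j\ge x_j+r_{j+1}-1.
\]
Taking $x_j=1/2$ and $y_j=1$ shows that $Z$ is nonempty. Put $r=r_1$ and $\rho=\sum_j16^{-j}(9x_j+6y_j)$. Squaring the recursion gives
\[
r^2=\sum_j16^{-j}(9x_j^2+6x_jr_{j+1}).
\]
For a binary solution $x$, the choice $y_j=x_jr_{j+1}$ is feasible and gives $\rho=r^2$.

At any point of $Z$, the difference $x_jr_{j+1}-y_j$ is at most $x_jr_{j+1}$ and at most $(1-x_j)(1-r_{j+1})$. Averaging these bounds with weights $1-x_j$ and $x_j$ shows that it is at most $x_j(1-x_j)$. Hence
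\[
\rho-r^2\ge3\sum_j16^{-j}x_j(1-x_j).
\]
If the answer is no, rounding $x$ to a nearest binary vector changes $\sum_ja_jx_j$ by at least $1/2$. Some $x_j$ is then at distance at least $1/(2a)$ from $\{0,1\}$, so $x_j(1-x_j)\ge1/(4a)$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $Q\subset\R^N\times\R$ be a nonempty polytope with points $(\chi,s)$, given by rational inequalities. One can construct in polynomial time a connected DC grid and an injective affine map $\pi$ such that
\[
P=\pi(Q),\qquad \one^\top\pi(\chi,s)=D+s.
\]
Moreover, $\pi_1=\gamma\chi_1$ for some $\gamma>0$. Every other component of $\pi$ is nondecreasing along each direction $(\dot\chi,1)$ with $\|\dot\chi\|_\infty\le1$.
\end{lemma}
\begin{proof}
Let $K\ge1$ bound the absolute values on $Q$ of all coordinates and of the slacks of all inequalities. List the affine functions $\chi_1/K,\dots,\chi_N/K,s/K$, then $\text{slack}/K-1$ for each inequality, and then the negatives of all these. Call them $\theta_1,\dots,\theta_L$. A point lies in $Q$ exactly when $\|\theta\|_\infty\le1$.

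The pairs $(\theta,s)$ that arise from $\R^{N+1}$ are the solutions of a linear system in which $s$ occurs only through $K\theta_{N+1}=s$. The system includes an equation $\theta_j+\theta_{j'}=0$ for each pair of opposite functions, so negative coefficients can be eliminated. We can thus write it as $B\theta=d+es$, where $B\ge0$ entrywise and $e$ is a standard basis vector. Put $\beta_i=1+\sum_jB_{ij}$.

The grid has a reference bus $0$ with angle zero, buses $1,\dots,L$, and two buses $i^+,i^-$ for each row $i$ of $B$. Generators are placed at $0,1,\dots,L$. Join bus $0$ to every other bus by a line with susceptance $1$ and flow limit $1$. Whenever $B_{ij}>0$, join both $i^+$ and $i^-$ to $j$ with susceptance $B_{ij}$. The net load at $i^\pm$ is $d_i+e_is\pm\beta_i$.

Let $\theta$ now denote the angles at buses $1,\dots,L$. Their lines to bus $0$ enforce $\|\theta\|_\infty\le1$. Conservation of power at $i^\pm$ reads
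\[
\beta_i\theta_{i^\pm}=(B\theta-d-es)_i\mp\beta_i.
\]
The limits $|\theta_{i^+}|,|\theta_{i^-}|\le1$ therefore hold exactly when $(B\theta-d-es)_i=0$, and then $\theta_{i^\pm}=\mp1$. So the admissible states of the grid correspond to the points of $Q$. The injection at bus $j$ is $(1+2\sum_iB_{ij})\theta_j$, and the injection at bus $0$ is $-\sum_j\theta_j$.

Add a load $Hs$ at each generator bus except bus $1$. This adds $Hs$ to the corresponding outputs and changes no flow. Take $H$ at least the $\ell_1$-norm of the gradient of each injection in $(\chi,s)$, which gives the stated monotonicity. The total load is now a constant plus $(2+LH)s$, so divide all susceptances, flow limits and loads by $2+LH$. Choose the remaining line and generator limits wide enough to be redundant.

Let $\pi$ be the vector of outputs. It determines $s$ and then $\theta$, so it is injective.
\end{proof}

\subsection{NP-Hardness}
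\begin{theorem}\label{th:hard}
Fix a rational $\eta\in(0,1/2)$, and let $T=1$ and $\xi\sim\mathcal N(0,1)$. Computing a $\delta$-solution of a feasible instance of \eqref{eq:jcc} on a DC grid, with linear cost and $\delta$ given in binary, is NP-hard in each of the following cases:
\begin{itemize}
\item[(a)] $\eta>\eta^*$ and all $R_k=\infty$;
\item[(b)] one ramp limit is finite and positive, and the others are infinite;
\item[(c)] all $R_k=\infty$ and policies must satisfy $\alpha\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Constants in $O(\cdot)$ depend only on $\eta$.

\emph{Step 1: local expansion.} Let $z=\bPhi^{-1}(\eta/2)$. Near $z$, define $\ell(u)$ by $\bPhi(u)+\bPhi(\ell(u))=\eta$, and put $\lambda(u)=\ell(u)/(u+\ell(u))$. From $\ell'=-\varphi(u)/\varphi(\ell)$ we get $\ell'(z)=-1$ and $\ell''(z)=2z$. For $u=z+d$, it follows that
\begin{equation}\label{eq:taylor}
\begin{aligned}
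\lambda(u)&=\tfrac12-\tfrac d{2z}+\tfrac{d^2}4+O(|d|^3),\\
u\lambda(u)&=\tfrac z2+\kappa d^2+O(|d|^3),\qquad \kappa=\tfrac{z^2-2}{4z}.
\end{aligned}
\end{equation}
Set $\mu=0$ in case (a), and $\mu=z^2$ in cases (b) and (c). Let $k=\mu/(2z)-\kappa$. In case (a) we have $z<\sqrt2$ and $k=-\kappa$. In the other cases $k=(z^2+2)/(4z)$. Always,
\begin{equation}\label{eq:k}
k>\max\{0,\kappa\}.
\end{equation}

\emph{Step 2: the instance.} Take $Z,r,\rho,\Delta$ from Lemma~\ref{lem:gadget}. Let $\eps=\eps_0\Delta$ and $\delta=\eps^3$, where $\eps_0>0$ is a small rational constant depending only on $\eta$. Compute rationals $\hat z\in[z,z+\delta]$ and $\hat\mu,\hat k\ge0$ within $\delta$ of $\mu,k$, with $\hat\mu=0$ in case (a). This takes polynomial time.

Let $Q$ consist of the points $(\omega,v,s)$ with $\omega\in Z$ and
\begin{gather*}
-\hat z\le s\le\hat z+\eps r,\qquad 0\le v\le\hat z+1,\\
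v\ge s+\hat\mu\eps r+2\hat k\eps^2\rho,
\end{gather*}
where $r=r(\omega)$ and $\rho=\rho(\omega)$. Apply Lemma~\ref{lem:grid} with $\chi=(\omega,v)$ and $\chi_1=r$. In case (b), set $R_1=\gamma\eps^2$.

The cost is $v-\hat\mu\eps r/2$. Since $\pi$ is injective, this is linear in $p$ up to a known additive constant, which we keep. Through $\pi$, a policy of risk less than one corresponds to an affine map $s\mapsto(\omega(s),v(s))$. Its cost is evaluated at $s=0$. Define
\[
J(u,r,\rho)=\lambda(u)\bigl(u+\hat\mu\eps r+2\hat k\eps^2\rho\bigr)-\hat\mu\eps r/2.
\]
For $d=u-z=O(\eps)$ and $r,\rho\in[0,1]$, the expansions \eqref{eq:taylor} give
\begin{align}
J&=\tfrac z2+\kappa d^2-\tfrac{\mu}{2z}\eps rd+k\eps^2\rho+O(\eps^3)\nonumber\\
&=\tfrac z2+(\eps r-d)(k\eps r-\kappa d)\nonumber\\
&\qquad+k\eps^2(\rho-r^2)+O(\eps^3).\label{eq:J}
\end{align}

\emph{Step 3: feasibility and yes-instances.} Take any $\omega\in Z$. Put $u=\hat z+\eps r\ge z$ and $l=\ell(u)\le z$. Keep $\omega(s)=\omega$ constant, and let $v$ be affine with
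\[
v(-l)=0,\qquad v(u)=u+\hat\mu\eps r+2\hat k\eps^2\rho.
\]
For small $\eps_0$, both endpoints lie in $Q$ and the slope of $v$ lies in $[0,1]$. By Lemma~\ref{lem:grid}, the policy has $\alpha_1=0$ and $\alpha\ge0$. Its risk is at most $\eta$, so the instance is feasible in all three cases.

This policy costs $J(u,r,\rho)$, with $d=\eps r+O(\eps^3)$. In a yes-instance we can choose $\omega$ with $\rho=r^2$. By \eqref{eq:J}, every $\delta$-solution then costs at most
\begin{equation}\label{eq:yes}
z/2+O(\eps^3).
\end{equation}

\emph{Step 4: no-instances.} Consider any admissible policy with risk at most $\eta+\delta$. The values of $\xi$ at which all its constraints hold form an interval $[-l,u]\ni0$, with $\bPhi(u)+\bPhi(l)\le\eta+\delta$. Let $r$ and $\rho$ be evaluated at $\omega(u)$, let $r_0=r(\omega(0))$, and put $d=u-z$.

The definition of $Q$ gives $l\le\hat z$ and $u\le\hat z+\eps r$. The first bound implies $\bPhi(u)\le\eta/2+O(\eps^3)$. Hence
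\begin{equation}\label{eq:range}
-O(\eps^3)\le d\le\eps r+\eps^3,\qquad l\ge\ell(u)-O(\eps^3).
\end{equation}
Since $v(-l)\ge0$ and $0\le v(u)\le\hat z+1$,
\[
v(0)\ge\frac l{u+l}\,v(u)\ge\lambda(u)v(u)-O(\eps^3).
\]

In case (b), the ramp limit gives $r_0\le r+\eps^2$. In case (c), $\alpha_1\ge0$ gives $r_0\le r$. In case (a), $r_0$ does not enter the cost. So in every case the cost $v(0)-\hat\mu\eps r_0/2$ is at least $J(u,r,\rho)-O(\eps^3)$.

By \eqref{eq:k}, the product $(\eps r-d)(k\eps r-\kappa d)$ is nonnegative for $0\le d\le\eps r$. It is therefore at least $-O(\eps^3)$ on the range \eqref{eq:range}. In a no-instance, \eqref{eq:J} now bounds the cost from below by
\begin{equation}\label{eq:no}
z/2+k\eps^2\Delta-O(\eps^3).
\end{equation}

Since $\eps^3=\eps_0\eps^2\Delta$, for small enough $\eps_0$ the rational number $(\hat z+\hat k\eps^2\Delta)/2$ lies strictly between \eqref{eq:yes} and \eqref{eq:no}. Comparing it with the cost of a $\delta$-solution decides \textsc{Partition}.
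\end{proof}

Theorems~\ref{th:poly} and~\ref{th:hard} concern the same computational task. If $\mathrm P\ne\mathrm{NP}$, the one-period problem with fast units is thus solvable in polynomial time if and only if $\eta\le\operatorname{erfc}(1)$.

The hardness is a statement about high accuracy. In all three cases one can try $O(1/\delta)$ splits of the risk between the two tails and solve one linear program for each. Convexity is what replaces this dependence on $1/\delta$ by a dependence on $\log(1/\delta)$.

\section{Illustrative Study}\label{sec:examples}
Both examples can be checked by hand. They have $T=1$, $\xi\sim\mathcal N(0,1)$ and fast units. All limits that are not mentioned are remote.

{\bf Nonconvexity in the original variables.}
Take three generators with limits $p_1\le0$ and $p_2\ge0$, where each of these two outputs is measured from its limit. Given $\eta$, choose $u$ with $\eta/2<\bPhi(u)<\eta$. The policies
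\begin{align*}
p^0&=(-u,0,D+u),&\alpha&=(1,0,0),\\
p^0&=(0,u,D-u),&\alpha&=(0,1,0)
\end{align*}
are feasible. Their midpoint fails whenever $|\xi|>u$, so its risk exceeds $\eta$. The change of variables in Theorem~\ref{th:lift} is therefore needed at every risk level.

{\bf The gain from moving the scenarios.}
Take a generator of zero cost with $p_1\le D+1.5$ and a generator of unit cost with $p_2\ge0$. Let $\eta=0.05$. The cheapest policy that withstands the scenarios $u\ge1.5$ and $-l$ costs $l(u-1.5)/(u+l)$. The symmetric choice $u=l=1.96$ uses essentially the whole risk budget and costs $0.230$. The choice $u=1.66$, $l=3$ has risk $0.0498$ and costs $0.103$. A fixed scenario set can thus be calibrated to the right risk and still more than double the cost.

\section{Conclusion}\label{sec:conclusion}
With fast units and $\eta\le0.1$, the multi-period JCC DC-OPF problem with AGC reduces exactly to a convex program with two movable scenarios. For one period, the boundary between polynomial solvability and NP-hardness is $\eta=\operatorname{erfc}(1)$. One ramp limit or a sign restriction makes the problem NP-hard at every risk level. With either of these, \eqref{eq:lift} remains a relaxation, and it is exact whenever the recovered policy is feasible for the restricted problem. We have not determined whether $q$ is convex for every covariance when $T\ge2$ and $0.1<\eta\le\operatorname{erfc}(1)$.

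\end{document}
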